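# On the Symmetry Points of a Polytope: Quadratic Lower Bounds for Formulations, and Small Slices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belloni and Freund compute the symmetry value and the symmetry points of the convex hull of $m$ points by a linear program with $m^2$ nonnegative variables, and they ask whether a more efficient scheme exists. We show that, when the dimension is unrestricted, their formulation has the optimal order of size. There are polytopes with at most $m$ vertices whose set of symmetry points has no linear, conic quadratic, semidefinite or mixed-binary formulation of total dimension $o(m^2)$, whatever preprocessing is allowed. The same bound holds for formulations of the symmetry value alone, if their data are polynomials of bounded degree in the given points. For each $\delta>0$, all large $m$ and $1\le\rho\le m^{1/6}$, a linear formulation may need $m^{2-\delta}/\rho^6$ inequalities even if it is also allowed to contain points whose symmetry is within a factor $\rho$ of the optimum. These bounds concern the size of formulations, not running time. We also disprove, in every dimension $n\ge5$, the conjecture of Belloni and Freund that a slice through a symmetry point has at least $2/3$ of the volume radius of each parallel slice. The best constant has order $1/n$.

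## 1. Introduction

We study how far two results of Belloni and Freund [1] on symmetry points can be improved. For a convex body $S\subset\mathbb R^n$ and $x\in S$, put
$$\mathbf{sym}(x,S):=\max\{\alpha\ge0:\ (1+\alpha)x-\alpha S\subset S\},\qquad \mathbf{sym}(S):=\max_{x\in S}\mathbf{sym}(x,S).$$
The maximizers are the *symmetry points*, or Minkowski centers, and they form a convex set $S_{\rm opt}$. If $S=\mathbf{conv}\{w^1,\dots,w^m\}$, then
$$x\in S\text{ and }\mathbf{sym}(x,S)\ge\alpha\iff(1+\alpha)x-\alpha w^i\in S\quad\text{for } i=1,\dots,m.\tag{1}$$

Each membership in (1) uses $m$ weights, which leads to the linear program [1, (32)] with $m^2$ nonnegative variables. For a polytope given by $m$ inequalities, a preprocessing step reduces the problem to a linear program with only $m$ inequalities [1, (41)], whose optimal solutions give exactly the symmetry points. Remark 7 of [1] suggests that the second case is really the easier one, and asks whether the first can be handled more efficiently. We know of no earlier superlinear lower bound for this problem. For its interpretation as a robust optimization problem, see den Hertog, Pauphilet and Soali [7]. An optimality result of a similar kind, for Balas's formulation of a union of polytopes, is due to Conforti, Di Summa and Faenza [6].

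Section 2 contains the construction behind our lower bounds. It encodes a linear system with $k$ different right-hand sides in the symmetry function of one polytope, at the cost of one vertex for each right-hand side (Lemma 1).

In Section 3 we prove that a description of $S_{\rm opt}$ by polynomial equations of bounded degree may require $\Omega(m^2)$ auxiliary variables (Theorem 1). Its coefficients may depend on $S$ in any way, so the reduction available for inequalities has no counterpart for points. The bound persists for every prescribed symmetry value in $(1/2,1)$. It also applies to the value $\mathbf{sym}(S)$ alone, provided that the points enter the description polynomially, as they do in [1, (32)].

Section 4 concerns linear formulations that contain all symmetry points and only points of symmetry at least $\mathbf{sym}(S)/\rho$. For $1\le\rho\le m^{1/6}$, we show that the size required in the worst case lies between
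$$m^{2-o(1)}/\rho^{6}\qquad\text{and}\qquad O(m^2/\rho)$$
(Theorem 2). Thus a power of $m$ can be saved in size if and only if a power of $m$ is given up in symmetry.

In Section 5 we turn to geometry. The rounding conjecture in [1, Remark 4] was recently proved by Xiong and Freund [20]. We show that the conjecture on slices in [1, Remark 2] fails for $n\ge5$. In fact, for each fixed symmetry value, the slice inequality [1, Theorem 3] is asymptotically sharp at symmetry points as $n\to\infty$ (Theorem 3).

**Notation.** We write $[k]=\{1,\dots,k\}$, and $\mathbf e$ is the base of the natural logarithm. Let $\Delta_s\subset\mathbb R^s$ be a simplex whose vertices $v_0,\dots,v_s$ sum to zero. Writing (1) in barycentric coordinates shows that $\mathbf{sym}(\Delta_s)=1/s$, attained only at $0$. We often use the fact that $\mathbf{sym}(\pi x,\pi S)\ge\mathbf{sym}(x,S)$ for affine maps $\pi$ [1, Proposition 3].

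## 2. Polytopes with Prescribed Symmetry Points

Consider a system $My\le b$, $y\ge0$, with $p$ rows and $r-p$ variables. Put $G=[M\ \ I]$. The right-hand sides for which the system is feasible form the cone $C=G\,\mathbb R^r_+$.

Fix vectors $z^1,\dots,z^k\in\mathbb R^p_+$, a positive vector $\omega\in\mathbb R^r$, and an integer $t\ge1$. Call $b$ *regular* if
$$b=Gu\ \text{ for some }\ \omega\le u\le t\omega,\qquad b-z^j=Gu^j\ \text{ for some }\ 0\le u^j\le t\omega\quad(j\in[k]).$$
The vectors $u$ and $u^j$ list the variables and the slacks, and $\omega$ gives the units in which they are measured.

**Lemma 1.** *Let $s=r(t+1)-1$. There are a convex body $S$, the convex hull of $2r(t+1)+k$ points, and a linear map $\iota$ with the following properties.*

*(i) $\mathbf{sym}(S)\le1/s$. If $b$ is regular, then $\iota b\in S$ and $\mathbf{sym}(\iota b,S)=1/s$.*

*(ii) If $0<\theta\le1$, $\iota b\in S$ and $\mathbf{sym}(\iota b,S)\ge\theta/s$, then $b-\theta z^j\in C$ for all $j$.*

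*Proof.* Let $g_i$ be $\omega_i$ times the $i$th column of $G$. Give each vertex $v_l$ of $\Delta_s$ a label $i(l)\in[r]$, using each label $t+1$ times. In $\mathbb R^p\times\mathbb R^s$ define
$$S=\mathbf{conv}\{(0,v_l),\ (s\,g_{i(l)},v_l),\ (s\,z^j,0):\ 0\le l\le s,\ j\in[k]\},\qquad \iota b=\Big(\frac{s}{s+1}\,b,\ 0\Big).$$
The $g_i$ span $\mathbb R^p$, so $S$ has an interior. Since $S$ projects onto $\Delta_s$, we have $\mathbf{sym}(S)\le1/s$.

Let $Z=\{Gu:0\le u\le t\omega\}$. Fix $l$, and take the Minkowski average of the $s$ segments $[0,s\,g_{i(l')}]\times\{v_{l'}\}$ with $l'\ne l$. Every label occurs at least $t$ times among them, so $Z\times\{-v_l/s\}\subset S$. Averaging over $l$ gives $Z\times\{0\}\subset S$.

For $x=\iota b$ and $\alpha=1/s$, the points to be tested in (1) are
$$(b,-v_l/s),\qquad(b-g_{i(l)},-v_l/s),\qquad(b-z^j,0).$$
If $b$ is regular, their first components all lie in $Z$. This proves (i).

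For (ii), note that $z^j\in C$, so the first component of every point of $S$ lies in $C$. Apply (1) with $\alpha=\theta/s$ to $(sz^j,0)$. This gives $\sigma b-\theta z^j\in C$, where $\sigma=(s+\theta)/(s+1)\le1$. Now divide by $\sigma$ and add $(\theta/\sigma-\theta)z^j\in C$. □

These polytopes have small symmetry. For questions about $S_{\rm opt}$ this is no restriction.

**Proposition 1.** *Let a convex body $S\subset\mathbb R^n$ be the convex hull of $m$ points, and let $1/2<\alpha<1$. There is a convex body $S'$, the convex hull of at most $10m$ points, such that $\mathbf{sym}(S')=\alpha$ and $S'_{\rm opt}$ is affinely isomorphic to $S_{\rm opt}$.*

*Proof.* Let $\alpha_0=\mathbf{sym}(S)$, let $v_0,v_1,v_2$ be the vertices of $\Delta_2$, and let $B\subset\mathbb R^n$ be a large cross-polytope centered at $0$. Define $S'$ as the convex hull of
$$\tfrac{\alpha_0}{\alpha}S\times\{v_0\},\qquad S\times\{-\alpha v_0\},\qquad B\times\{v_1,v_2,-\alpha v_1,-\alpha v_2\}.$$
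This uses $2m+8n\le10m$ points.

Let $u_l$ be the linear functional on $\mathbb R^2$ that equals $1$ at $v_l$ and $-1/2$ at the other two vertices. On the second components of $S'$ its range is $[-\alpha,1]$. If $(x,x')$ has symmetry $\alpha'\ge\alpha$, then $(1+\alpha')u_l(x')\ge\alpha'-\alpha$ for each $l$. As $u_0+u_1+u_2=0$, it follows that $\alpha'=\alpha$ and $x'=0$.

Now test $(y,0)/(1+\alpha)$ by (1). The fiber of $S'$ over $-\alpha v_0$ is exactly $S$. So the first of the three sets passes the test exactly when $y-\alpha_0S\subset S$, that is, when $y\in(1+\alpha_0)S_{\rm opt}$.

For all such $y$, the other sets pass once $B$ is large enough. Indeed, for $l=1,2$ the fibers over $[-\alpha v_l,v_l]$ contain $B\supset y-\alpha B$. The fiber over $\alpha^2v_0$ contains $\alpha\alpha_0S+(1-\alpha^2)B\supset y-\alpha S$. □

## 3. Exact Formulations

A *description of degree $d$ and size $R$* of a set $X$ is a representation
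$$X=\{x:\ \text{there is }u\in\mathbb R^R\text{ with }p_i(x,u)=0\text{ for all }i\},$$
where the $p_i$ are real polynomials of degree at most $d$. Their number is not restricted.

Degree two already covers the usual formulations. A nonnegative quantity is a square, a positive semidefinite matrix is $UU^T$ with $U$ triangular, and a binary variable solves $u^2=u$. Hence a linear, conic quadratic or semidefinite formulation, with or without binary variables, gives a description of degree two. Its size is at most the *total dimension* of the formulation, by which we mean the number of auxiliary variables plus the dimensions of the cones.

**Theorem 1.** *Let $m\ge106$ and $d\ge2$, and put*
$$k=\Big\lfloor\frac{m-30}{76}\Big\rfloor,\qquad R_0=\frac{k^2}{\log_2(2d)}-2k .$$

*(i) There is a polytope $S$ with at most $m$ vertices such that every description of $S_{\rm opt}$ of degree $d$ has size at least $R_0$.*

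*(ii) There are $n<m$ and $\alpha>0$ with the following property. Suppose that an affinely spanning tuple $(w^1,\dots,w^m)$ belongs to $X\subset(\mathbb R^n)^m$ exactly when its convex hull has symmetry at least $\alpha$. Then every description of $X$ of degree $d$ has size at least $R_0$.*

The order $m^2$ is attained in both parts. Condition (1) gives a description of $S_{\rm opt}$ of degree two and size $m^2$. The program [1, (32)] gives a description of a set $X$ as in (ii) of degree three and size $m^2+n+2$.

The proof uses a polygon with many vertices and a small lift. Such lifts go back to Ben-Tal and Nemirovski [3]. The following one is a form of the reflection construction of [11], which was applied to the parabola in [4].

**Proposition 2.** *Let $K_k$ be the set of $y=(y_0,\dots,y_k)\ge0$ satisfying*
$$y_i+2\sum_{l<i}y_l\le2^i\qquad(i=0,\dots,k),\tag{2}$$
*and let $\pi(y)=\sum_iy_i\,(1,2^i)$. Then $\pi(K_k)=P_k:=\mathbf{conv}\{(a,a^2):a=0,1,\dots,2^k\}$.*

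*Proof.* The case $k=0$ is clear. For $k\ge1$, induction shows that $\pi(K_k)$ is the union of the segments $[\xi,\sigma(\xi)]$ with $\xi\in P_{k-1}$, where $\sigma(\xi)=\xi+(2^k-2\xi_1)(1,2^k)$. The affine map $\sigma$ sends $(a,a^2)$ to $(2^k-a,(2^k-a)^2)$. So the convex set $\pi(K_k)$ lies in $P_k$ and contains all its vertices. □

We now use one copy of (2) to test $k$ different points for membership in $P_k$, and then count connected components as in Ben-Or [2]. Related counts for linear and semidefinite lifts are due to Goemans [9] and to Fawzi and Safey El Din [8].

**Proof of Theorem 1.** Let $W=4^{k+1}$, and let $a_1=(1,0)$, $a_2=(0,1)$, $a_3=(-1,-1)$. For $\xi=(\xi^1,\dots,\xi^k)\in(\mathbb R^2)^k$, add to (2) the rows
$$\langle a_h,\pi(y)\rangle\le W+\langle a_h,\xi^j\rangle\qquad(h\in[3],\ j\in[k]).\tag{3}$$
Let $b(\xi)$ be the right-hand side of (2)–(3); it is affine in $\xi$. Let $z^j$ equal $W$ on the three rows of (3) with index $j$, and zero elsewhere. Here $r=5k+2$. Take $t=4$, the unit $2^i/4$ for $y_i$ and for the slack of row $i$ of (2), and the unit $W/2$ for the slacks of (3).

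We claim that $b(\xi)$ is regular when $\xi\in(P_k)^k$. For any $y\in K_k$, both $y_i$ and the slack of row $i$ of (2) lie in $[0,2^i]$, and the slacks of (3) lie in $[W/2,3W/2]$. The point $y_i=2^i/4$ has slack $2^i/4+1/2$ in row $i$, so it provides $u$. A point $y\in K_k$ with $\pi(y)=\xi^j$ provides $u^j$.

Conversely, if $b(\xi)-z^j\in C$, then some $y\in K_k$ satisfies $\langle a_h,\pi(y)-\xi^j\rangle\le0$ for $h=1,2,3$. This forces $\xi^j=\pi(y)\in P_k$.

Lemma 1 therefore gives a polytope $S$ with at most $51k+20$ vertices and $\mathbf{sym}(S)=1/s$, where $s=25k+9$, such that
$$\iota b(\xi)\in S_{\rm opt}\iff\xi\in(P_k)^k.\tag{4}$$

Take a description of $S_{\rm opt}$ of degree $d$ and size $R$. Substitute $x=\iota b(\xi)$, and add the equations $\xi^j_2=(\xi^j_1)^2$ for $j\in[k]$. We obtain a real algebraic set in $\mathbb R^{2k+R}$. The parabola meets $P_k$ only in its vertices, so by (4) the projection of this set onto the $\xi$ coordinates consists of exactly $(2^k+1)^k$ points. The set thus has at least $2^{k^2}$ connected components.

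By Milnor's theorem [15], a subset of $\mathbb R^N$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{N-1}$ components. Hence $(2d)^{2k+R}\ge2^{k^2}$, which proves (i).

For (ii), define for any $x$ the convex body
$$S^x=\mathbf{conv}\big(((S-x)\times\{0\})\cup(\{0\}\times\Delta_s)\big).$$
It is the convex hull of $76k+30\le m$ points that depend affinely on $x$. We repeat one of them to obtain exactly $m$. We claim that
$$\mathbf{sym}(S^x)\ge1/s\iff x\in S_{\rm opt}.\tag{5}$$

If $x\in S_{\rm opt}$, the origin has symmetry at least $1/s$ in $S^x$. Conversely, suppose that $(y,y')$ has symmetry at least $1/s$. Projection onto $\Delta_s$ gives $y'=0$. By (1), the point $((1+1/s)y,-v_0/s)$ lies in $S^x$. The fiber of $S^x$ over a boundary point of $\Delta_s$ is $\{0\}$, so $y=0$. Projection onto the first factor now gives
$$-\tfrac1s(S-x)\subset\mathbf{conv}(\{0\}\cup(S-x)).$$
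If $x\notin S$, a linear functional that is positive on $S-x$ contradicts this inclusion. So $x\in S$, and the inclusion says that $x\in S_{\rm opt}$. This proves (5).

Take $\alpha=1/s$, and substitute the points generating $S^{\iota b(\xi)}$ into a description of $X$. By (4) and (5), we get a description of $(P_k)^k$ of the same degree and size. The count above applies again. □

*Remark 1.* By Proposition 1, part (i) holds for polytopes with at most $10m$ vertices and any prescribed symmetry value in $(1/2,1)$. At the value $1$, the set $S_{\rm opt}$ is a single point.

*Remark 2.* The proof gives the same bound for $\bigcap_j(C+z^j)$. So for two-stage linear programs with $k$ scenarios and a recourse system of size $O(k)$, using one copy of the recourse variables for each scenario is optimal in the worst case, up to a constant factor. This is so even when the scenarios differ only in their right-hand sides.

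## 4. Approximate Formulations

The polygons above have exponentially fine features, so one might hope that approximation removes the difficulty. For $\rho\ge1$, a *$\rho$-approximate linear formulation of size $R$* is a set
$$Q=\{x:\ Ax+Bu=c\text{ for some }u\in\mathbb R^R_+\}$$
such that
$$S_{\rm opt}\subset Q\subset\{x\in S:\ \mathbf{sym}(x,S)\ge\mathbf{sym}(S)/\rho\}.$$
Any projection of a polyhedron with $R$ inequalities can be written in this form. For $\rho=1/(1-\varepsilon)$, the outer set consists of the $\varepsilon$-approximate symmetry points of [1].

**Theorem 2.** *(i) For every $\rho\ge1$, every polytope with at most $m$ vertices has a $\rho$-approximate linear formulation of size at most $m\lceil3m/\rho\rceil$.*

*(ii) For every $\delta\in(0,1)$ there is $m_0$ with the following property. If $m\ge m_0$ and $1\le\rho\le m^{1/6}$, there is a polytope with at most $m$ vertices for which every $\rho$-approximate linear formulation has size at least $m^{2-\delta}/\rho^6$.*

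Part (ii) rests on a bound for nonnegative factorizations, following Yannakakis [21]. We use the method of Chan, Lee, Raghavendra and Steurer [5], developed further in [13]: discard the factors with large maximum, and test the others against a signed measure whose marginals are probability measures. We need a version that is nearly linear in the size of an arbitrary family of sets, and that loses only a fixed power of the shift $\eta$ below. Small shifts of this kind were studied by Hrubeš [10]. The use of cliques against colorings goes back to Razborov [17].

### 4.1. Colorings and Nonnegative Factorizations

Fix $D=2^a+1$ with $a\ge1$. Implied constants in this section depend only on $D$. Let $V$ be a finite set. The symbol $\mathbb E$ denotes the average over all colorings $\chi:V\to[D-1]$, and $\mathbb E_v$ denotes the average over the color of $v$ alone. For a $D$-subset $T\subset V$, let $f_T(\chi)$ be the number of monochromatic pairs in $T$. By the pigeonhole principle, $f_T\ge1$.

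**Proposition 3.** *Let $\mathcal T$ be a family of $F\ge1$ distinct $D$-subsets of $V$, and let $0<\eta\le1$. Suppose that each function $f_T-\eta$, $T\in\mathcal T$, is a nonnegative combination of the nonnegative functions $q_1,\dots,q_R$. Then*
$$R=\Omega\Big(\frac{\eta^2F}{(\ln(2F/\eta))^{(a+1)D}}\Big).$$

For $A\subset V$ with $|A|<D$, let $\psi_A$ be the indicator that $\chi$ is injective on $A$, divided by its mean. For $|T|=D$, put
$$\psi_T=\sum_{A\subsetneq T}(-1)^{D-1-|A|}\psi_A .$$
Then
$$\mathbb E_v\psi_A=\psi_{A\setminus\{v\}}\qquad\text{whenever }|A|\le D.\tag{6}$$
For $|A|<D$ this holds because a uniform injection restricts to a uniform injection. For a $D$-set $T\ni v$, the terms of the sum cancel in pairs after averaging, except for the term $T\setminus\{v\}$.

Since $D\ge3$, (6) gives
$$\mathbb E\psi_T=1,\qquad\mathbb E[\psi_Tf_T]=0.\tag{7}$$
Let $\Psi=\max|\psi_T|\ge1$, which depends only on $D$.

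**Lemma 2.** *Let $0\le q\le K$ with $\mathbb Eq=1$, let $0<\gamma\le1$, and put $\lambda=2+\ln(2\Psi K/\gamma)$. The number of $D$-subsets $T$ with $\mathbb E[\psi_Tq]<-\gamma$ is $O(\lambda^{(a+1)D}/\gamma^2)$.*

*Proof.* Let $\Pr_q$ be the probability measure with density $q$. For $|A|<D$, call a coloring $\beta$ of $A$ *heavy* if $\mathbb E[q\mid\chi_A=\beta]\ge\gamma/(2\Psi)$. The other colorings of $A$ have total $\Pr_q$-probability at most $\gamma/(2\Psi)$. Let $q^\beta$ be the conditional density of $\chi_{V\setminus A}$ under $\Pr_q$, given $\chi_A=\beta$. If $\beta$ is heavy, then $q^\beta\le\mathbf e^\lambda$.

*Step 1: a small family of sets to condition on.* Fix a heavy $\beta$. Call $B\subset V\setminus A$ *biased* if $|B|\le D$ and the marginal density of $q^\beta$ on $B$ has $L^1$ distance more than $1/\Psi$ from the constant $1$. By Pinsker's inequality, such a marginal has relative entropy at least $1/(2\Psi^2)$ with respect to the uniform measure.

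The relative entropies of marginals on disjoint sets add up to at most that of $q^\beta$, which is at most $\lambda$. So a maximal disjoint family of biased sets has at most $2\Psi^2\lambda$ members, and its union meets every biased set. Let $J(A)\subset V\setminus A$ be the union of these unions over all heavy $\beta$. Then $|J(A)|=O(\lambda)$.

Let $\mathcal A$ be the smallest family that contains $\emptyset$ and contains $A\cup\{v\}$ whenever $A\in\mathcal A$, $|A|<D$ and $v\in J(A)$. Then $|\mathcal A|=O(\lambda^D)$. It suffices to count the sets $T\notin\mathcal A$.

*Step 2: the source of a negative value.* Let $T\notin\mathcal A$ satisfy $\mathbb E[\psi_Tq]<-\gamma$. Choose $A\in\mathcal A$ maximal subject to $A\subset T$. Then $B=T\setminus A$ is nonempty and misses $J(A)$. Write $\phi_{\beta,B}$ for $\psi_{A\cup B}$ with the colors on $A$ fixed to $\beta$. We have
$$\mathbb E[\psi_Tq]=\sum_\beta\Pr\nolimits_q(\chi_A=\beta)\ \mathbb E[\phi_{\beta,B}\,q^\beta],$$
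with terms of probability zero omitted. The colorings that are not heavy contribute at least $-\gamma/2$. Hence some heavy $\beta$ satisfies
$$\mathbb E[\phi_{\beta,B}\,q^\beta]<-\gamma/2.\tag{8}$$

This $\beta$ is not injective. If it were, (6) would give $\mathbb E\phi_{\beta,B}=\psi_A(\beta)\ge1$. As $B$ is not biased, the left side of (8) would then be at least $1-\Psi\cdot(1/\Psi)=0$.

*Step 3: counting.* Fix $A$ and a heavy $\beta$ that is not injective. Let $N$ be the number of sets $B\subset V\setminus A$ of size $D-|A|$ that satisfy (8), and let $g$ be the sum of their functions $\phi_{\beta,B}$. By (6), $\mathbb E_v\phi_{\beta,B}=0$ for every $v\in B$. These functions are therefore pairwise orthogonal, and $\|g\|_2\le\Psi\sqrt N$.

Encode each color by $a$ bits, so that $g$ is a polynomial of degree at most $aD$ on a Boolean cube. The hypercontractive inequality [16, Theorem 9.21] states that such a polynomial satisfies $\|g\|_\lambda\le(\lambda-1)^{aD/2}\|g\|_2$ for $\lambda\ge2$. Hence
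$$\frac{N\gamma}2\le\mathbb E[|g|\,q^\beta]\le\big(\mathbb E[|g|^\lambda q^\beta]\big)^{1/\lambda}\le\mathbf e\,\|g\|_\lambda\le\mathbf e\,\Psi\lambda^{aD/2}\sqrt N .$$
Thus $N=O(\lambda^{aD}/\gamma^2)$. Summing over the $O(\lambda^D)$ pairs $(A,\beta)$ finishes the proof. □

**Proof of Proposition 3.** We may assume that $R\le F$ and, after discarding zero functions, that $\mathbb Eq_i=1$ for all $i$. Write $f_T-\eta=\sum_ic_{T,i}\,q_i$ with $c_{T,i}\ge0$. Since $f_T\le D^2$,
$$\sum_ic_{T,i}\le D^2\qquad\text{and}\qquad c_{T,i}\max q_i\le D^2.$$
By (7), $\sum_ic_{T,i}\,\mathbb E[\psi_Tq_i]=-\eta$.

Put $K=4\Psi D^2F/\eta$. The indices with $\max q_i>K$ contribute at most $R\Psi D^2/K\le\eta/4$ to this sum in absolute value. So for each $T\in\mathcal T$ there is an $i$ with $\max q_i\le K$ and $\mathbb E[\psi_Tq_i]<-\eta/(2D^2)$. By Lemma 2, each such $i$ serves only $O(\eta^{-2}(\ln(2F/\eta))^{(a+1)D})$ sets $T$. □

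### 4.2. Proof of Theorem 2

*Part (i).* Let $\alpha=\mathbf{sym}(S)$ and $g=\lfloor(\rho+1)/2\rfloor\ge\rho/3$. Split the vertices into at most $\lceil m/g\rceil$ groups of at most $g$ vertices each. Let $Q$ consist of those $x$ for which $(1+\alpha)x-\alpha\bar w\in S$ for the mean $\bar w$ of every group. This formulation has the stated size and contains $S_{\rm opt}$.

If $x\in Q$, then for each $i$ we can write $x$ as a convex combination of the vertices in which $w^i$ has weight at least $\theta=\alpha/((1+\alpha)g)$. By (1),
$$\mathbf{sym}(x,S)\ge\frac{\theta}{1-\theta}=\frac{\alpha}{g+(g-1)\alpha}\ge\frac{\alpha}{2g-1}\ge\frac\alpha\rho .$$

*Part (ii).* We take $k$ copies of a complete $D$-partite graph and check all their clique inequalities with a small number of shared subsystems. Each copy uses its own selection of subsystems, and two selections overlap very little.

*Step 1: parameters.* Choose $D=2^a+1\ge5/\delta$, and put
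$$k=\Big\lfloor\frac{m^{1-3/D}}{\rho}\Big\rfloor,\qquad\nu=\Big\lfloor\Big(\frac{m^{1-1/D}}{\rho^3}\Big)^{1/D}\Big\rfloor,\qquad H=\lceil2D^2\rho\rceil,\qquad\ell=\lceil\log_2m\rceil .$$
Both $k$ and $\nu$ tend to infinity with $m$, uniformly for $\rho\le m^{1/6}$. In the complete $D$-partite graph with parts of size $\nu$, let $E$ be the set of edges and $\mathcal K$ the set of $D$-cliques. Then $|E|=\binom D2\nu^2$ and $|\mathcal K|=\nu^D$.

Choose a prime $L$ with $\ell H\le L\le2\ell H$. Since $L^\ell\ge k$, there are $k$ distinct polynomials over $\mathbb F_L$ of degree less than $\ell$. As in Kautz and Singleton [12], their graphs $\Gamma_1,\dots,\Gamma_k\subset\mathbb F_L^2$ satisfy
$$|\Gamma_j|=L,\qquad|\Gamma_j\cap\Gamma_{j'}|\le\ell\le L/H\quad(j\ne j').\tag{9}$$

*Step 2: the polytope.* Use nonnegative variables $\mu_c$ and $y_{c,e}$ for $c\in\mathbb F_L^2$ and $e\in E$, and the rows
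$$\frac1L\sum_{c\in\Gamma_j}y_{c,e}\le b_{j,e}\qquad(j\in[k],\ e\in E),\tag{10}$$
$$\mu_c-\sum_{e\subset T}y_{c,e}\le b_{c,T}\qquad(c\in\mathbb F_L^2,\ T\in\mathcal K),\tag{11}$$
$$-\frac1L\sum_{c\in\Gamma_j}\mu_c\le b_j\qquad(j\in[k]).\tag{12}$$
Let $z^j$ equal $H$ on row $j$ of (12), and zero elsewhere. Apply Lemma 1 with all units equal to $1$ and $t=D^2H$. Here $r=L^2(|E|+1+\nu^D)+k(|E|+1)$. The number of vertices of the resulting polytope $S$ is therefore
$$O\big(\rho\,(\rho^2\ell^2\nu^D+k\nu^2)\big)=O(\ell^2m^{1-1/D}),$$
which is at most $m$ for large $m$.

*Step 3: colorings give symmetry points.* Let $V$ be the vertex set of $k$ disjoint copies of the graph. For a coloring $\chi:V\to[D-1]$, let $\xi_{j,e}\in\{0,1\}$ indicate that $e$ is monochromatic in copy $j$. Put $f_{j,T}=\sum_{e\subset T}\xi_{j,e}\ge1$. Define $b^\chi$ by
$$b_{j,e}=H\xi_{j,e}+2,\qquad b_{c,T}=1,\qquad b_j=0 .$$

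We check that $b^\chi$ is regular. When all variables equal $1$, the slacks of (10), (11) and (12) are $H\xi_{j,e}+1$, $\binom D2$ and $1$. These lie in $[1,t]$.

For the right-hand side $b^\chi-z^j$, set $\mu_c=H$ and $y_{c,e}=H\xi_{j,e}$ for $c\in\Gamma_j$, and set all other variables to zero. The slacks are then as follows.

- In (10), they equal $2$ for the index $j$. For the other indices they lie in $[1,H+2]$, by (9).
- In (11), they equal $1+H(f_{j,T}-1)$ if $c\in\Gamma_j$, and $1$ otherwise.
- In (12), the slack is $0$ for the index $j$. For the other indices it lies in $[0,1]$, by (9).

All variables and slacks lie in $[0,t]$. By Lemma 1(i), $\mathbf{sym}(S)=1/s$ and every $\iota b^\chi$ is a symmetry point.

*Step 4: the lower bound.* Let $Q$ be a $\rho$-approximate linear formulation of size $R$. If $\iota b\in Q$, then Lemma 1(ii) shows that the system is feasible with right-hand side $b-z^j/\rho$, for each $j$. Fix $j$ and $T\in\mathcal K$. Add the rows (10) with index $j$ and $e\subset T$, the average over $c\in\Gamma_j$ of the rows (11) for $T$, and row $j$ of (12). The variables cancel, leaving
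$$\sum_{e\subset T}b_{j,e}+\frac1L\sum_{c\in\Gamma_j}b_{c,T}+b_j-\frac H\rho\ \ge\ 0 .\tag{13}$$
At $b=b^\chi$, the left side equals $H(f_{j,T}(\chi)-\eta)$, where
$$\eta=\frac1\rho-\frac{D^2-D+1}{H}\in\Big[\frac1{2\rho},1\Big].$$

For each $\chi$, choose a vector $u(\chi)\in\mathbb R^R_+$ certifying that $\iota b^\chi\in Q$. By Farkas' lemma, on the lifted feasible set the left side of (13) is a nonnegative combination of $1,u_1,\dots,u_R$. Hence every function $f_{j,T}-\eta$ is a nonnegative combination of the same $R+1$ nonnegative functions of $\chi$.

The number of cliques in the $k$ copies is $F=k\nu^D=\Omega(m^{2-4/D}/\rho^4)$, and $F\le m^2$. Proposition 3 now gives
$$R+1=\Omega\Big(\frac{m^{2-4/D}}{\rho^6(\ln m)^{(a+1)D}}\Big).$$
Since $4/D<\delta$ and $m^{2-\delta}/\rho^6\ge1$, we obtain $R\ge m^{2-\delta}/\rho^6$ for large $m$. □

*Remark 3.* We do not know the correct exponent of $\rho$. Also, Theorems 1 and 2 answer the question in [1, Remark 7] only for formulations. They do not bound the running time of a general algorithm that computes $\mathbf{sym}(S)$ or a single symmetry point.

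## 5. Volumes of Slices through a Symmetry Point

Fix a direction. For $x\in S$, let $f(x)$ be the $(n-1)$th root of the volume of the slice of $S$ through $x$ orthogonal to that direction. Theorem 3 of [1] states that
$$\frac{f(x)}{\max_Sf}\ge\frac{2\,\mathbf{sym}(x,S)}{1+\mathbf{sym}(x,S)}.\tag{14}$$
Remark 2 of [1] conjectures that the left side is at least $2/3$ at every symmetry point. For comparison, at the centroid it is at least $n/(n+1)$, by a theorem of Makai and Martini [14].

Let $c_n$ be the infimum of the left side of (14) over all convex bodies in $\mathbb R^n$, all directions and all symmetry points.

**Theorem 3.** *Let $n\ge3$, $1/(n-1)<\alpha\le1$ and $s=\lfloor1/\alpha\rfloor+1$. There are a direction and a polytope $S\subset\mathbb R^n$, with $\mathbf{sym}(S)=\alpha$ and a unique symmetry point $x^*$, such that*
$$\frac{f(x^*)}{\max_Sf}\le2^{s/(n-1)}\,\frac{2\alpha}{1+\alpha}.$$
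*Moreover,*
$$\frac2{n+1}\le c_n\le\frac1n\binom{2n-2}{n-1}^{1/(n-1)}<\frac4n .$$
*In particular, $c_n<2/3$ for all $n\ge5$.*

*Proof.* Let $P=\Delta_s\times[0,1]^{n-1-s}$, so that $\mathbf{sym}(P)\le1/s<\alpha$. We use an unbalanced version of a body of Rogers and Shephard [19]:
$$S=\mathbf{conv}\big((P\times\{1\})\cup(-\alpha P\times\{-\alpha\})\big).$$
For $0\le\lambda\le1$, its slice at height $(1+\alpha)\lambda-\alpha$ is $\lambda P-(1-\lambda)\alpha P$. Since $0\in S$, we have $-\alpha S\subset S$. The heights fill $[-\alpha,1]$, so $\mathbf{sym}(0,S)=\alpha$.

Suppose that $x=(y,\lambda)$ has symmetry at least $\alpha$. Reflecting the top face through $x$ with factor $\alpha$ gives $0\le\lambda\le1$ and
$$(1+\alpha)y-\alpha P\subset\lambda P-(1-\lambda)\alpha P .$$
Cancel the common convex summand $-(1-\lambda)\alpha P$ to get $(1+\alpha)y-\lambda\alpha P\subset\lambda P$. If $\lambda>0$, then $P$ contains a translate of $-\alpha P$, contradicting $\mathbf{sym}(P)<\alpha$. So $\lambda=0$, and then $y=0$. Thus $x^*=0$ is the unique symmetry point.

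The slice through $x^*$ is $\frac{\alpha}{1+\alpha}(P-P)$, and the top slice is $P$. We have $\mathsf{Vol}_s(\Delta_s-\Delta_s)=\binom{2s}{s}\mathsf{Vol}_s(\Delta_s)$ by [18]. Therefore
$$\frac{f(x^*)}{\max_Sf}\le\frac{\alpha}{1+\alpha}\left[\binom{2s}{s}2^{\,n-1-s}\right]^{1/(n-1)}.\tag{15}$$
The first assertion follows from $\binom{2s}s<4^s$.

As $\alpha$ decreases to $1/(n-1)$, we eventually have $s=n-1$, and (15) gives the upper bound on $c_n$. The lower bound follows from (14) and $\mathbf{sym}(S)\ge1/n$. Finally, $c_5\le70^{1/4}/5<3/5$, and $4/n\le2/3$ for $n\ge6$. □

*Remark 4.* By (14), the conjectured bound holds whenever $\mathbf{sym}(S)\ge1/2$, and in particular in the plane. By Theorem 3, it fails in high dimension for every smaller positive symmetry value. We have not decided the dimensions $n=3$ and $n=4$.
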